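# A Bracketing Analysis of gTop-k Gradient Aggregation: Tight Trade-offs between Tree Depth and the Number of Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

The gTop-k scheme aggregates the gradients of $P$ workers as $x^1\top\cdots\top x^P$, where $\top$ adds two sparse vectors and keeps the $k$ largest of the $d$ entries. This operator is not associative. Its bracketing fixes the communication time, and we ask how it affects the accuracy of the output. Suppose that the gradient has entries of size $\varepsilon$ and each worker observes it in unit Gaussian noise. Dense averaging gets most signs right with about $\varepsilon^{-2}$ workers. We prove that gTop-k on the balanced tree needs $\varepsilon^{-\log_2c+O(1)}$ workers, where $c=d/k$. We then determine, as $c\to\infty$, the best exponent over all bracketings of depth $c^a\log_2P$. For $a<1$ it is asymptotic to $\ln c/\ln r_a$, where $r_a=1+r_a^a$, and for $a>1$ it tends to $2a/(a-1)$. The transition occurs where the sparse reduction becomes as expensive as the dense one. The lower bounds hold for every sparse merge rule that treats coordinates and signs symmetrically, and gTop-k attains them.

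## 1 Introduction

In synchronous stochastic gradient descent (S-SGD), worker $p$ computes a noisy copy $x^p\in\mathbb R^d$ of the gradient $\mu$, and the model is updated with

$$\frac1P\sum_{p=1}^Px^p. \tag{1}$$

Additional workers help because they reveal weaker signals. Under unit noise, (1) finds the sign of an entry of size $\varepsilon$ once $P$ is of order $\varepsilon^{-2}$.

To save communication, gTop-k [Shi *et al.*, 2019b] replaces the sum by

$$x^1\top x^2\top\cdots\top x^P,\qquad x\top y=\mathrm{TopK}\big(\mathrm{TopK}(x)+\mathrm{TopK}(y)\big), \tag{2}$$

where TopK keeps the $k$ entries of largest magnitude. Shi *et al.* [2019a] analyze the resulting algorithm under the condition that (2) approximates the sum at least as well as $k$ random entries of the sum do. We call this the *random-k condition*.

Expression (2) has no brackets, although its value depends on them. Read from left to right, it takes $P-1$ rounds. The implementation uses a balanced tree and takes $\log_2P$ rounds. In between, a bracketing of depth $\kappa\log_2P$ puts $\kappa k\log_2P$ values on the critical path. It is therefore cheaper than a dense tree reduction when $\kappa$ is below the compression ratio $c=d/k$.

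This paper asks where the brackets should go, and how many workers the best choice needs. Our contributions are the following.

- We show that $\varepsilon^{-\eta}$ workers are necessary and sufficient, with $\eta$ given in Table 1. The exponent is of order $\log c$ below $\kappa=c$ and bounded above it.
- We show that changing the merge operator does not help. The lower bounds cover all symmetric rules with $k$-sparse real messages and all gradients with $\|\mu\|_\infty\le\varepsilon$. They are attained by gTop-k when all $|\mu_i|=\varepsilon$.
- We show that on Gaussian noise the random-k condition fails by a factor $P^{1-O(1/\log c)}$ for large $P$, on every bracketing with $\kappa\le c^a$ and $a<1$.

| Depth | Exponent $\eta$ |
|---|---|
| $\log_2P$ | $\log_2c+O(1)$ |
| $c^a\log_2P$, $0\le a<1$ | $(1+o(1))\ln c/\ln r_a$, where $r_a=1+r_a^a$ |
| $c^a\log_2P$, $a>1$ | $2a/(a-1)+o(1)$ |

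Table 1: The optimal exponent. The $o(1)$ terms refer to $c\to\infty$ and are uniform in $k$.

## 2 Related Work

Two lines of work are relevant: sparse aggregation and inference on trees.

In sparse aggregation, the standard analysis rests on a contraction inequality [Stich *et al.*, 2018], which the random-k condition supplies for gTop-k. A two-worker example shows that locally sparsified vectors need not contract their sum [Chen *et al.*, 2025]. Some methods make the workers agree on indices before adding values [Chen *et al.*, 2020; Chen *et al.*, 2025]. Barnes *et al.* [2020] treat sparsification as statistical estimation, with each worker reporting directly to a server. For nonnegative counts, mergeable summaries have an additive error guarantee that is independent of the bracketing [Agarwal *et al.*, 2013].

In decentralized detection, the shape of the tree is known to matter [Tay *et al.*, 2008]. With finite message alphabets, the error probability on regular trees decays only subexponentially in the number of sensors [Kanoria and Montanari, 2011; Zhang *et al.*, 2012]. For $k=1$, gTop-k also resembles the random min-plus recursions of [Hambly and Jordan, 2004; Auffinger and Cable, 2017].

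The detection results are the closest to ours in spirit, with three differences. 1) Our messages have unlimited precision, and the loss comes from subtrees disagreeing on which coordinates to send. 2) We optimize over all trees within a depth budget. 3) We obtain matching exponents as functions of the compression ratio. We know of no earlier bounds of this kind for gTop-k.

## 3 The Algorithm of gTop-k on an Arbitrary Tree

A bracketing is a rooted binary tree with distinct workers at its leaves. Algorithm 1 evaluates (2) on such a tree. Ties are broken uniformly at random; they have probability zero in our model.

**Algorithm 1** gTop-k on a tree

```
for each leaf p:
    g_p = TopK(x^p)
for each internal node u with children v, w, from the bottom up:
    g_u = TopK(g_v + g_w)
return g = g_root
```

A *symmetric rule* replaces each step of Algorithm 1 by a randomized map (a Markov kernel) of $x^p$, respectively of $(g_v,g_w)$, subject to three requirements:

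1. Every message has at most $k$ nonzero entries.
2. Different nodes use independent randomness.
3. Applying a signed permutation of the coordinates to the inputs of a node applies it to the law of the output.

The maps may differ between nodes. The class contains gTop-k and its variants with soft thresholding, rescaling or unbiased sampling. It excludes index sets that are agreed in advance.

## 4 Accuracy Analysis

### 4.1 Notations and Assumptions

**Assumption G.** *The inputs $x^p\sim N(\mu,I_d)$ are independent, and $c=d/k\ge300$.*

Let $0<\varepsilon\le1$. We call $\mu$ *flat* if $|\mu_i|=\varepsilon$ for all $i$. We measure the output by its *advantage*

$$\mathrm{adv}=\frac1k\sum_{i=1}^d\mathbb E[\operatorname{sign}(\mu_i)\operatorname{sign}(g_i)].$$

For gTop-k and flat $\mu$, an advantage of $1/2$ means that three quarters of the output signs are correct on average.

For $\kappa\ge1$, a tree is *$(P,\kappa)$-feasible* if it has at most $P$ leaves and depth at most $\kappa\log_2P$. Let $P_{\rm top}(\varepsilon)$ be the least $P$ for which gTop-k has $\mathrm{adv}\ge1/2$ on some feasible tree when $\mu$ is flat. Let $P_{\rm any}(\varepsilon)$ be the least $P$ for which this holds for some feasible tree, some symmetric rule and some $\mu$ with $\|\mu\|_\infty\le\varepsilon$. Define

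$$\eta_-=\liminf_{\varepsilon\to0}\frac{\ln P_{\rm any}(\varepsilon)}{\ln(1/\varepsilon)}\ \le\ \eta_+=\limsup_{\varepsilon\to0}\frac{\ln P_{\rm top}(\varepsilon)}{\ln(1/\varepsilon)}.$$

For $0\le a<1$, let $r_a>1$ be the unique solution of $r^{-1}+r^{a-1}=1$. It is continuous in $a$. For $1\le\kappa<c$, let $Q(c,\kappa)$ be the solution $q$ of

$$c^{-1/q}+(\kappa/c)^{1/q}=1.$$

Thus $Q(c,c^a)=\ln c/\ln r_a$.

We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ for random variables. We use the following inequality [Rio, 2009]: if $q>2$, $X,Y\in L^q$ and $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2. \tag{3}$$

The proof has three steps. 1) We bound the information in a message by a sum of log-likelihood ratios that is erased whenever the relevant coordinates are dropped. 2) We show that such sums grow slowly while every coordinate is rarely selected, and that slow growth in turn keeps every coordinate rarely selected. 3) We construct trees on which gTop-k achieves the fastest possible growth.

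### 4.2 Main Results

Let $\tau$ be a *flip* of the sign of one coordinate or a *swap* of two coordinates. Put $\lambda^p=\langle\mu-\tau\mu,x^p\rangle$. For a symmetric rule, define

$$\ell_p=\lambda^p\,\mathbf 1\{\tau g_p\ne g_p\},\qquad \ell_u=(\ell_v+\ell_w)\,\mathbf 1\{\tau g_u\ne g_u\} \tag{4}$$

at leaves and internal nodes. The first lemma adapts the symmetry condition for log-likelihood ratios used in coding theory [Richardson *et al.*, 2001].

**Lemma 1.** *If $F(\tau g,-\ell)=-F(g,\ell)$ and $F(g_u,\ell_u)$ is integrable, then*

$$\mathbb E F(g_u,\ell_u)=\mathbb E[F(g_u,\ell_u)\tanh(\ell_u/2)]. \tag{5}$$

*In particular, $0\le\mathbb E\ell_u\le\frac12\mathbb E\ell_u^2$, and $|\mathbb EF|\le\frac12\mathbb E|\ell_u|$ when $|F|\le1$.*

*Proof.* Call a pair $(Z,\ell)$ *consistent* if

$$\mathbb Eh(\tau Z,-\ell)=\mathbb E[e^{-\ell}h(Z,\ell)]\quad\text{for all measurable }h\ge0.$$

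The pair $(x^p,\lambda^p)$ is consistent, because $e^{\lambda^p}$ is the ratio of the Gaussian density at $x^p$ to that at $\tau x^p$. Three operations preserve consistency.

First, independent consistent pairs combine into $((Z,Z'),\ell+\ell')$, by Fubini's theorem. Second, we may pass $Z$ through a kernel $K$ that commutes with $\tau$: apply the definition to $\int h(z',\ell)K(z,dz')$. Third, we may set $\ell$ to zero on the invariant event $\{\tau Z=Z\}$. That event then contributes $\mathbb E[h(Z,0);\tau Z=Z]$ to both sides, and on its complement we apply the definition to $h\mathbf 1\{\tau z\ne z\}$.

Hence every $(g_u,\ell_u)$ is consistent. Taking for $h$ the positive and negative parts of $F/(1+e^{-\ell})$ gives $\mathbb E[F/(1+e^{\ell_u})]=0$. This is (5), since $1-\tanh(\ell/2)=2/(1+e^\ell)$. The last claims follow from $|\tanh z|\le|z|$, with $F=\ell$ for the first. □

A *$\rho$-thin sum* on a tree is a family $(\ell_u)$ in which the variables at siblings are independent, $\ell_u\in\{0,\ell_v+\ell_w\}$ at internal nodes, and $\Pr(\ell_u\ne0)\le\rho$ at every node except possibly the root. For a given $q\ge2$, put $m_u=(\mathbb E|\ell_u|^q/\rho)^{1/q}$.

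**Lemma 2.** *Consider a $\rho$-thin sum on a tree with at most $P$ leaves and depth at most $D$. Suppose that $m_p\le m_0$ at all leaves. Then*

$$\mathbb E|\ell_{\rm root}|\le b\max\{\rho,\Pr(\ell_{\rm root}\ne0)\} \tag{6}$$

*in each of the following cases.*

*(a) For some $t\in(0,1)$,*
$$b^q=m_0^q\,P\exp\big(\rho t^{1-q}D+\rho(1-t)^{1-q}\log_2P\big).$$

*(b) We have $q>4$, $0\le\mathbb E\ell_u\le\frac12\mathbb E\ell_u^2$ at every node, and*
$$b^q=m_0^qP^2e^{\theta D}\le2^{-q},$$
*where $\beta=4/q$, $C=(1+5q)^{q/2}$ and $\theta=(\rho C)^{1/(1-\beta)}$.*

*(c) The number $q$ is an integer, $\rho2^{q+4}\le1$, and $b=4m_02^{D/(q-1)}$.*

*In cases (a) and (b), moreover, $m_{\rm root}\le b$.*

*Proof.* By Hölder's inequality, $m_{\rm root}\le b$ implies (6). At a non-root node, $\ell_v$ has the law of $B_vU_v$, where $B_v$ is Bernoulli($\rho$), $U_v$ is independent of $B_v$, and $\|U_v\|_q=m_v$. Taking these variables independent across siblings, we obtain

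$$m_u^q\le(1-\rho)(m_v^q+m_w^q)+\rho\|U_v+U_w\|_q^q. \tag{7}$$

Let $w$ be a child with at most half of the leaves below $u$, and call the edge to it *light*, as in [Sleator and Tarjan, 1983].

(a) Minkowski's inequality and convexity give

$$\|U_v+U_w\|_q^q\le t^{1-q}m_v^q+(1-t)^{1-q}m_w^q.$$

Therefore

$$m_u^q\le(1+\rho t^{1-q})m_v^q+(1+\rho(1-t)^{1-q})m_w^q.$$

Expand this inequality down to the leaves. Each of the at most $P$ paths has at most $D$ edges, of which at most $\log_2P$ are light. This gives $m_{\rm root}\le b$.

(b) Let $P_u$ and $D_u$ be the number of leaves and the depth of the subtree at $u$. We prove $m_u^q\le m_0^qP_u^2e^{\theta D_u}$ by induction. The hypothesis for the children implies $m_v,m_w\le1/2$. Also $0\le\mathbb EU_w\le m_w^2/2$ and $\|U_w-\mathbb EU_w\|_q\le2m_w$. By (3),

$$\|U_v+U_w\|_q^2\le\Big(\tfrac12m_w^2+\sqrt{m_v^2+4qm_w^2}\Big)^2\le m_v^2+5qm_w^2.$$

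Put $x=P_w/P_u\le1/2$. By (7), the ratio of $m_u^q$ to $m_0^qP_u^2e^{\theta(D_u-1)}$ is at most

$$(1-\rho)\big((1-x)^2+x^2\big)+\rho\big((1-x)^\beta+5qx^\beta\big)^{q/2}.$$

For $y,z\in[0,1]$, convexity in $z$ gives $(y+5qz)^{q/2}\le y^{q/2}+Cz$. The ratio is thus at most

$$(1-x)^2+x^2+\rho Cx^\beta\le1-x+\rho Cx^\beta.$$

If $x\ge\theta$, then $\rho Cx^\beta\le x$. Otherwise $\rho Cx^\beta\le\theta$. In both cases the ratio is at most $e^\theta$, which completes the induction.

(c) Put $s=q-1$ and $y_h=2m_02^{h/s}$. Let $T_h(y)$ be the maximum of $\Pr(|\ell_u|>y)/\rho$ over nodes with $D_u\le h$. We prove by induction that

$$T_h(y)\le(y_h/y)^q\quad\text{for }y\ge y_h. \tag{8}$$

Let $\xi,\xi'$ be independent with $\Pr(\xi>z)=\Pr(\xi'>z)=z^{-q}$ for $z\ge1$, and let $W=\xi+\xi'$. If (8) holds at height $j$, then $|U_v|$ is stochastically dominated by $y_j\xi$ whenever $D_v\le j$. Hence

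$$T_{j+1}(y)\le2T_j(y)+\rho\Pr(y_jW>y).$$

Put $z=y/y_h\ge1$. Iterating and using Markov's inequality at the leaves,

$$T_h(y)\le2^h\Big(\frac{m_0}y\Big)^q+\rho\sum_{i=1}^h2^{i-1}\Pr\big((W/z)^s>2^i\big)\le\tfrac12z^{-q}+\rho z^{-s}\,\mathbb E[W^s;W>z].$$

For $0\le j\le s$, direct integration gives $\mathbb E\xi^j=q/(q-j)$ and $\mathbb E[\xi^{s-j};\xi>z/2]\le2q/((j+1)z)$. The event $W>z$ forces one summand above $z/2$, so

$$\mathbb E[W^s;W>z]\le\frac4z\sum_{j=0}^s\binom sj\frac{q^2}{(j+1)(q-j)}\le\frac4z\sum_{j=0}^s\binom{s+2}{j+1}\le\frac{2^{q+3}}z.$$

Since $\rho2^{q+3}\le1/2$, this proves (8). Integrating the tail gives

$$\mathbb E|\ell_{\rm root}|\le y_D\Pr(\ell_{\rm root}\ne0)+\rho y_D/(q-1),$$

which implies (6). □

For a general $\mu$ it is not clear that (4) is thin, because a rule might amplify small differences between coordinates until all subtrees favor the same ones. Applying Lemma 2 to swaps excludes this.

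**Corollary 1.** *Let $\|\mu\|_\infty\le\varepsilon$, $\rho=4/c$ and $m_0=6\varepsilon\sqrt q\,c^{1/q}$. Let $q$ and $b$ be as in any case of Lemma 2, and suppose that $b\le1/2$. Then every symmetric rule, on every tree with at most $P$ leaves and depth at most $D$, has $\mathrm{adv}\le2b$.*

*Proof.* For any flip or swap, $\lambda^p\sim N(\sigma^2/2,\sigma^2)$ with $\sigma=\|\mu-\tau\mu\|\le2\sqrt2\,\varepsilon$. Hence $\|\lambda^p\|_q\le6\varepsilon\sqrt q$ and $m_p\le m_0$. Lemma 1 supplies the condition on the means in case (b).

Let $\pi_u=\max_i\Pr(g_{u,i}\ne0)$. We prove $\pi_u\le2/c$ from the leaves upward. Suppose that this holds at all proper descendants of $u$. Each $\tau$ moves at most two coordinates, so (4) is $\rho$-thin on the subtree at $u$. Thus (6) holds at $u$ for every flip and swap.

Suppose that $\pi_u>2/c$, with the maximum attained at $i$. Since $g_u$ is $k$-sparse, some $j$ has $\Pr(g_{u,j}\ne0)\le1/c$. Apply Lemma 1 to the swap of $i$ and $j$, with $F=\mathbf 1\{g_i\ne0\}-\mathbf 1\{g_j\ne0\}$. This gives

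$$\frac{\pi_u}2<\pi_u-\frac1c\le\frac12\mathbb E|\ell_u|\le\frac b2\max\{\rho,2\pi_u\}=b\pi_u,$$

contradicting $b\le1/2$.

At the root, apply Lemma 1 to the flip of $i$, with $F=\operatorname{sign}(g_i)$. We get $|\mathbb E\operatorname{sign}(g_i)|\le b\rho/2=2b/c$. Summing over $i$ and dividing by $k$ proves the claim. □

We now turn to the constructions. In Lemmas 3 and 4, the rule is gTop-k and $\mu$ is flat. By sign symmetry we may take $\mu=(\varepsilon,\dots,\varepsilon)$. Every message then has exchangeable coordinates and almost surely exactly $k$ nonzero entries.

Let $X_u$ have the law of $g_{u,i}$ given $g_{u,i}\ne0$, and put $Y_u=|X_u|$. For the flip of $i$, (4) becomes $\ell_u=2\varepsilon g_{u,i}$. Applying (5) to $\operatorname{sign}(g_i)$ times any bounded function of $|g_i|$ yields

$$\mathbb E[\operatorname{sign}(X_u)\mid Y_u]=\tanh(\varepsilon Y_u),\qquad \mathrm{adv}=\mathbb E\tanh(\varepsilon Y_{\rm root}). \tag{9}$$

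It therefore suffices to make the output entries large.

**Lemma 3.** *For bounded nondecreasing $\psi$ and independent $Y_v,Y_w$,*

$$\mathbb E\psi(Y_u)\ge\Big(1-\frac1c\Big)\mathbb E\psi(\max\{Y_v,Y_w\})+\frac1{2c}\mathbb E\big[\psi(Y_v+Y_w)+\psi(|Y_v-Y_w|)\big]. \tag{10}$$

*Proof.* The supports $I_v,I_w$ are independent uniform $k$-sets, so $\mathbb E|I_v\cap I_w|=k/c$. Given the supports, the two messages are independent, and each of their nonzero entries has the law of $X_v$ or $X_w$, respectively.

Match $I_v\setminus I_w$ with $I_w\setminus I_v$ in increasing order. From $g_v+g_w$, select all common indices and the entry of larger magnitude in each matched pair. These are $k$ entries, so TopK obtains at least as large a sum of $\psi(|\cdot|)$. Thus

$$\mathbb E\psi(Y_u)\ge(1-1/c)\,\mathbb E\psi(\max\{Y_v,Y_w\})+c^{-1}\mathbb E\psi(|X_v+X_w|).$$

By (9), the signs of $X_v$ and $X_w$ agree with probability at least $1/2$ given their magnitudes. This gives (10). □

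Say that a tree *reaches* $y$ if $\Pr(Y_{\rm root}\ge y)\ge0.9$. A leaf reaches $0.1$, since $\Pr(|N(\varepsilon,1)|<0.1)<0.08$ and the top $k$ entries dominate any fixed $k$ entries. By (9), a tree that reaches $1/\varepsilon$ has $\mathrm{adv}\ge0.9\tanh1>1/2$. Copies of a tree below always use disjoint workers.

**Lemma 4.**

*(a) Suppose that two trees, with $P_1$ and $P_2$ leaves and depth at most $D$, reach $y_1$ and $y_2$. For every integer $1\le n\le c/2$, some tree reaches $y_1+y_2$ with at most $(30c/n)P_1+30cP_2$ leaves and depth at most $D+n+\log_2(30c/n)$.*

*(b) Suppose that a tree with $P_1$ leaves and depth $D$ reaches $y$. For $R\ge1$ and $K=71cR^2$, some tree reaches $Ry$ with at most $32KP_1$ leaves and depth at most $D+K$.*

*Proof.* Both parts end with a *tournament*. Suppose that a tree has $\Pr(Y\ge y)\ge p$, and join $2^j$ copies of it in a complete binary tree. By (10), each level maps a tail probability $z$ to at least $(1-1/c)(2z-z^2)$. The function $2z-z^2$ is increasing and concave on $[0,1]$ and vanishes at zero. By induction, the final tail probability is at least

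$$(1-1/c)^j\big(1-(1-p)^{2^j}\big).$$

If $2^j\ge3/p$ and $j\le c/20$, this is at least $0.95(1-e^{-3})>0.9$.

(a) Start with the first tree and merge $n$ copies of the second into it, one after another. Let $Y_j$ be the magnitude after $j$ merges. By (10), $\Pr(Y_j\ge y_1)\ge0.9(1-1/c)^j$ and

$$\Pr(Y_{j+1}\ge y_1+y_2)\ge\Big(1-\frac1c\Big)\Pr(Y_j\ge y_1+y_2)+\frac{0.9}{2c}\Pr(Y_j\ge y_1).$$

Hence

$$\Pr(Y_n\ge y_1+y_2)\ge\frac{0.81n}{2c}\Big(1-\frac1c\Big)^{n-1}\ge\frac n{5c}.$$

Finish with a tournament of size $2^j\in[15c/n,30c/n)$. This is allowed because $\log_2(30c)\le c/20$ for $c\ge300$.

(b) Merge copies of the tree one after another, and again let $Y_j$ be the magnitude after $j$ merges. Put $\phi(x)=x^2/(1+x^2)$ and

$$\Delta(x,z)=\frac{\phi(x+z)+\phi(x-z)}2-\phi(x)=\frac{z^2(1+z^2-3x^2)}{(1+x^2)\big((1+x^2+z^2)^2-4x^2z^2\big)}.$$

Since $\phi''\ge-1/2$ and $0\le\phi<1$, we always have $\Delta\ge-\min\{z^2/4,1\}\ge-2\phi(z)$. For $|x|\le1/3$, the numerator is at least $\frac23z^2(1+z^2)$ and the denominator is at most $(10/9)^3(1+z^2)^2$. In that case $\Delta\ge0.4\phi(z)$.

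Apply (10) with $\psi(x)=\phi(x/(3Ry))$. Whenever $\Pr(Y_j\ge Ry)<0.1$, independence gives

$$\mathbb E\psi(Y_{j+1})-\mathbb E\psi(Y_j)\ge\frac{0.9\cdot0.4-0.1\cdot2}c\,\mathbb E\psi(Y_0)\ge\frac{0.16\cdot0.9}{c(1+9R^2)}\ge\frac1{70cR^2}.$$

Since $0\le\psi<1$, some $j<70cR^2$ has $\Pr(Y_j\ge Ry)\ge0.1$. Take the chain of that length and finish with a tournament of size 32. Both $j+1$ and $j+5$ are at most $K$. □

**Theorem 1.** *Under Assumption G, the following hold uniformly in $k$.*

*(i) For $\kappa=1$,*
$$\log_2c-8\le\eta_-\le\eta_+\le\log_2c+6,$$
*and the upper bound is achieved on the balanced tree.*

*(ii) For $\kappa=c^a$ with fixed $0\le a<1$, both $\eta_-$ and $\eta_+$ equal $(1+o(1))\ln c/\ln r_a$ as $c\to\infty$.*

*(iii) For $\kappa=c^a$ with fixed $a>1$, both $\eta_-$ and $\eta_+$ tend to $2a/(a-1)$ as $c\to\infty$.*

*Proof.* **Lower bounds.** By Corollary 1 with $D=\kappa\log_2P$, an advantage of $1/2$ requires $b\ge1/4$. In every case $b$ is proportional to $\varepsilon$ times a power of $P$.

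For (i), use case (c) with $q=\lfloor\log_2c\rfloor-6\ge2$. Then $b=4m_0P^{1/(q-1)}$, so $\eta_-\ge q-1\ge\log_2c-8$.

For (ii), put $\hat c=c/\ln c$, $q=Q(\hat c,\kappa)$ and $t=(\kappa/\hat c)^{1/q}$. For large $c$ we have $\kappa<\hat c$ and $q\ge2$. Since $1-t=\hat c^{-1/q}$,

$$\kappa t^{1-q}+(1-t)^{1-q}=\hat c\,t+\hat c\,(1-t)=\hat c.$$

Case (a) therefore gives

$$b\le m_0P^{(1+6/\ln c)/q}. \tag{11}$$

Thus $\eta_-\ge Q(\hat c,\kappa)/(1+6/\ln c)=(1+o(1))\ln c/\ln r_a$.

For (iii), fix $\beta\in(1-1/a,1)$ and use case (b) with $q=4/\beta$. It gives

$$\eta_-\ge\frac q{2+\kappa\theta/\ln2},\qquad \kappa\theta=c^a(4C/c)^{1/(1-\beta)}.$$

Here $C$ depends only on $\beta$, so $\kappa\theta\to0$ and $\eta_-\ge2/\beta-o(1)$. Now let $\beta$ decrease to $1-1/a$.

**Upper bounds.** For (i) and (ii), put $n=\lfloor\kappa\rfloor$. This is at most $c/2$ in (i), and in (ii) for large $c$. Let $q=Q(60c,n)$ and $t=(n/(60c))^{1/q}$, so that $1-t=(60c)^{-1/q}\le t$.

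Define a tree $\mathcal T(y)$ reaching $y$ as follows. It is a leaf if $y\le0.1$. Otherwise it is obtained from $\mathcal T(ty)$ and $\mathcal T((1-t)y)$ by Lemma 4(a).

For $y\ge(1-t)/10$, this tree has at most $M(y)=60c(10y)^q$ leaves. Indeed, $M(y)\ge1$ in this range, the recursion stays in this range, and

$$\frac{30c}nM(ty)+30c\,M((1-t)y)=M(y).$$

Put $L=\log_2(60c/n)\ge1$. For $y\ge0.1$, the recursion has at most

$$1+\frac{q\log_2(10y)}L\le\frac{\log_2M(y)}L$$

stages. Each adds at most $n-1+L\le nL$ to the depth. Hence $\mathcal T(1/\varepsilon)$ is $(\lceil M(1/\varepsilon)\rceil,\kappa)$-feasible, and $\eta_+\le Q(60c,n)$.

In (ii) this is $(1+o(1))\ln c/\ln r_a$. In (i) we have $n=1$ and $t=1/2$, so the tree is balanced and $q=\log_2(60c)\le\log_2c+6$.

For (iii), take $R^2=\kappa/(71c)$, which exceeds one for large $c$. Starting from a leaf, apply Lemma 4(b) $j=\lceil\ln(10/\varepsilon)/\ln R\rceil$ times. The result reaches $1/\varepsilon$ with at most $(32\kappa)^j$ leaves and depth at most $\kappa j$. It is therefore $(\lceil(32\kappa)^j\rceil,\kappa)$-feasible, and

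$$\eta_+\le\frac{2\ln(32\kappa)}{\ln(\kappa/(71c))}\longrightarrow\frac{2a}{a-1}.$$

□

The same estimates bound the contraction of gTop-k on pure noise.

**Corollary 2.** *Let $\mu=0$, and let $g$ be the gTop-k output on a tree with $P$ leaves. Put $S=\sum_px^p$ and $N=\mathbb E\|g\|^2/k$. Then*

$$\mathbb E\|S-g\|^2=\Big(1-\frac NP\cdot\frac kd\Big)\mathbb E\|S\|^2, \tag{12}$$

*so the random-k condition holds in expectation if and only if $N\ge P$. For fixed $0\le a<1$ and large $c$, every tree of depth at most $c^a\log_2P$ has*

$$N\le O_a(\ln c)\,P^{(2+o(1))\ln r_a/\ln c}.$$

*Proof.* Let $S_u$ be the sum of the inputs below $u$. We show by induction that $\mathbb E[S_u\mid g_u]=g_u$.

On $\{g_{u,i}=0\}$, flipping coordinate $i$ in all inputs preserves $g_u$ and negates $S_{u,i}$, so the conditional mean is zero. On $\{g_{u,i}\ne0\}$ the claim is immediate at a leaf. At an internal node, independence and the induction hypothesis give

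$$\mathbb E[S_{u,i}\mid g_v,g_w]=g_{v,i}+g_{w,i}=g_{u,i}$$

on this event.

Thus $\mathbb E\|S-g\|^2=dP-kN$, which is (12). Keeping $k$ random entries of $S$ leaves the error $dP-kP$.

By exchangeability, $(g_{u,i})_u$ is a $\rho$-thin sum for $\rho=4/c$, with $m_0=\sqrt q\,c^{1/q}$. Hölder's inequality gives $N=c\,\mathbb Eg_i^2\le4m_{\rm root}^2$. Now apply Lemma 2(a) with the parameters of (11), for which $q=(1+o(1))\ln c/\ln r_a$ and $c^{1/q}\to r_a$. □

### 4.3 Discussion

The two regimes have different mechanisms. An entry meets a matching index about once in $c$ merges. When $\kappa\ll c$, matches are rare, and the best trees use tournaments to find the few entries that were reinforced. When $\kappa\gg c$, an entry collects many matches along a chain and grows like a random walk. With no depth limit, one application of Lemma 4(b) with $R=10/\varepsilon$ shows that $O(c/\varepsilon^2)$ workers suffice.

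The obstacle is the lack of a common index set. If the workers share $k$ random indices, a balanced tree sums those entries exactly and needs only $O(\varepsilon^{-2})$ workers. Theorem 1 shows that no symmetric one-pass rule can match this at comparable depth. This gives a statistical reason for the index agreement step in [Chen *et al.*, 2020; Chen *et al.*, 2025].

Our results have the following limits.

- They concern one aggregation of independent gradients, as in the first iteration of gTop-k S-SGD or any iteration with workers that keep no residuals. Error feedback makes later inputs dependent, and we claim no iteration lower bound for it.
- The noise is isotropic. A few much noisier coordinates could act as a common index set.
- The upper bounds are proved for flat gradients.
- At $\kappa=c$, monotonicity in $\kappa$ shows that the exponent tends to infinity and is $o(\ln c)$, but we do not determine its order.

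## 5 Numerical Examples

We report no training runs. Instead we evaluate (7) on the balanced tree at $c=1000$, the ratio at which Shi *et al.* [2019a] checked the random-k condition with four workers.

For flat $\mu$, every coordinate is selected with probability exactly $1/c$, so we may take $\rho=1/c$. With $q=8$, Minkowski's inequality shows that each level multiplies the bound on $m_u^8$ by

$$2(1-\rho)+256\rho=2.254.$$

The number of workers whose values are summed in $g_{u,i}$ is a thin sum with $m_0=1$. Its mean over the output entries is therefore at most $2.254^{(\log_2P)/8}$, which gives Table 2.

| Workers $P$ | 32 | 1,024 | 1,048,576 |
|---|---|---|---|
| Mean contributors per output entry, at most | 1.67 | 2.77 | 7.63 |

Table 2: Proved bounds for the balanced tree with $c=1000$ and a flat gradient.

Applying the same estimate to $g_{u,i}$ and using (9) gives $\mathrm{adv}=O(\varepsilon P^{1/6.8})$. At this compression ratio, the balanced tree thus needs $\Omega(\varepsilon^{-6.8})$ workers, compared with $O(\varepsilon^{-2})$ for dense averaging.

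## 6 Conclusion

The bracketing of gTop-k determines how much it gains from additional workers. On the balanced tree, the exponent 2 of ordinary averaging becomes $\log_2c+O(1)$. Deeper trees improve only the constant in front of $\log c$ until their communication cost approaches that of a dense reduction. Beyond that point the exponent falls as $2a/(a-1)$. In both regimes gTop-k is asymptotically optimal among symmetric sparse merge rules, so a substantially better exponent requires leaving this class, for example by coordinating the indices.

## References

[Agarwal *et al.*, 2013] Pankaj K. Agarwal, Graham Cormode, Zengfeng Huang, et al. Mergeable summaries. *ACM Transactions on Database Systems*, 38(4), 2013.

[Auffinger and Cable, 2017] Antonio Auffinger and Dylan Cable. Pemantle's min-plus binary tree. *arXiv preprint*, 2017.

[Barnes *et al.*, 2020] Leighton Pate Barnes, Huseyin A. Inan, Berivan Isik, and Ayfer Özgür. rTop-k: A statistical estimation approach to distributed SGD. *arXiv:2005.10761*, 2020.

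[Chen *et al.*, 2020] Chia-Yu Chen, Jiamin Ni, Songtao Lu, et al. ScaleCom: Scalable sparsified gradient compression for communication-efficient distributed training. In *NeurIPS*, 2020.

[Chen *et al.*, 2025] Chuyan Chen, Chenyang Ma, Zhangxin Li, et al. An All-Reduce compatible Top-K compressor for communication-efficient distributed learning. *arXiv:2510.26709*, 2025.

[Hambly and Jordan, 2004] Ben M. Hambly and Jonathan Jordan. A random hierarchical lattice: the series-parallel graph and its properties. *Advances in Applied Probability*, 36(3), 2004.

[Kanoria and Montanari, 2011] Yashodhan Kanoria and Andrea Montanari. Subexponential convergence for information aggregation on regular trees. In *IEEE CDC-ECC*, 2011.

[Richardson *et al.*, 2001] Thomas J. Richardson, M. Amin Shokrollahi, and Rüdiger L. Urbanke. Design of capacity-approaching irregular low-density parity-check codes. *IEEE Transactions on Information Theory*, 47(2), 2001.

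[Rio, 2009] Emmanuel Rio. Moment inequalities for sums of dependent random variables under projective conditions. *Journal of Theoretical Probability*, 22:146–163, 2009.

[Shi *et al.*, 2019a] Shaohuai Shi, Kaiyong Zhao, Qiang Wang, Zhenheng Tang, and Xiaowen Chu. A convergence analysis of distributed SGD with communication-efficient gradient sparsification. In *IJCAI*, pages 3411–3417, 2019.

[Shi *et al.*, 2019b] Shaohuai Shi, Qiang Wang, Kaiyong Zhao, et al. A distributed synchronous SGD algorithm with global Top-k sparsification for low bandwidth networks. In *IEEE ICDCS*, 2019.

[Sleator and Tarjan, 1983] Daniel D. Sleator and Robert E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3), 1983.

[Stich *et al.*, 2018] Sebastian U. Stich, Jean-Baptiste Cordonnier, and Martin Jaggi. Sparsified SGD with memory. In *NeurIPS*, 2018.

[Tay *et al.*, 2008] Wee Peng Tay, John N. Tsitsiklis, and Moe Z. Win. Data fusion trees for detection: Does architecture matter? *IEEE Transactions on Information Theory*, 54(9), 2008.

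[Zhang *et al.*, 2012] Zhenliang Zhang, Ali Pezeshki, William Moran, et al. Error probability bounds for balanced binary relay trees. *IEEE Transactions on Information Theory*, 58(6), 2012.
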